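# A short proof of the ADMM parameter selection rules for distributed averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ghadimi, Teixeira, Rabbat and Johansson gave closed-form parameters $(\alpha^\star,\rho^\star)$ for ADMM-based averaging on a connected graph, assuming that the weighted degree matrix is proportional to the Hessian of the cost. These parameters minimize the convergence factor over all step-sizes and all relaxation parameters up to $\alpha^\star$. We give a short, self-contained proof that treats their three cases together. The lower bound comes from evaluating one quadratic at one point, and the upper bound from enclosing the spectrum in one disc. The proof also shows that $\rho^\star$ is the only optimal step-size for each fixed $\alpha\le\alpha^\star$. One degenerate configuration, originally listed under two cases, turns out to belong only to the first.**

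## I. Introduction

In distributed averaging, the nodes of a network compute the mean of their data by exchanging messages with their neighbors. The alternating direction method of multipliers (ADMM) does this with a linear iteration whose speed depends on a step-size $\rho$ and a relaxation parameter $\alpha$. For suitably normalized edge weights, Ghadimi et al. [1, Theorem 1] give explicit values $(\alpha^\star,\rho^\star)$ in three cases, determined by the spectrum of the weighted graph. In the first case $\alpha^\star=2$, and the pair is optimal over the whole admissible range $0<\alpha\le2$, $\rho>0$. In the other two it is optimal over $0<\alpha\le\alpha^\star$, $\rho>0$.

The only earlier proof that we know of is due to Teixeira et al. [2, Theorem 4]. That paper first shows that the iteration is stable for all admissible parameters. It then writes the convergence factor as the maximum of four functions of the two parameters, three of which involve truncated square roots. Finally, it rules out under-relaxation and minimizes this maximum.

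This note proves the theorem without any of these steps. The convergence factor is never computed at a non-optimal step-size, because it is enough to exhibit one eigenvalue whose real part is too large. At the optimal step-size, a single disc contains all the relevant eigenvalues, and $\alpha^\star$ is the value that centers this disc at the origin. The three cases are then substitutions into one formula.

The ingredients have precedents. The $2\times2$ reduction is equivalent to [2, Theorem 2], and we rederive it. França and Bento [3], working on a different consensus problem, factor out the relaxation parameter, locate the eigenvalues on a circle or on the real axis, and obtain formulas of the same shape. Fält and Giselsson [4, Lemma 2] use the signs of a trace and a determinant to bound the real part of an eigenvalue for generalized alternating projections. Theirs is the closest argument to our lower bound. The quadratic that we use is that of the second-order Richardson method [5], and choosing an extrapolation parameter from a disc containing the spectrum is classical [6]. Our contribution is to combine these ideas into a short proof, which uses no result of these papers.

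Section II sets up the iteration. Section III states and proves the theorem. Section IV gives two examples concerning its scope, and Section V concludes.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes, and let node $i$ hold the variable $x_i$. As in [1], averaging is posed as

$$
\text{minimize}\ \ \tfrac12x^\top Qx-q^\top x\qquad\text{subject to}\ \ Ex+Fz=0,
$$

where $Q\succ0$ is diagonal and the constraints take one of two forms.

### A. Agreement through edge variables

Each edge $e$ carries a variable $z_e$. For each endpoint $i$ of $e$ there is a constraint $\sqrt{w_{ie}}\,(x_i-z_e)=0$, with weight $w_{ie}>0$.

### B. Agreement through node variables

Each node $j$ carries a variable $z_j$. For $i=j$ and for each neighbor $i$ of $j$ there is a constraint $\sqrt{w_{ij}}\,(x_i-z_j)=0$, with weight $w_{ij}>0$.

In both formulations, $E$ and $F$ have one nonzero entry per row and no zero column, so they have full column rank. The constraints force neighbors to agree, and $E\mathbf 1+F\mathbf 1=0$. By connectivity,

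$$
Ev\in\operatorname{range}F\iff v\text{ is a multiple of }\mathbf 1. \tag{1}
$$

## III. Analysis of the ADMM Iteration

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}F$, and let $D=E^\top E\succ0$ be the weighted degree matrix. The theorem of [1] concerns the ADMM recursion $(x^{k+1},y^k)=M(x^k,y^{k-1})$, where $y^k=E^\top Fz^k$ and

$$
M=\begin{bmatrix}
I+\alpha\rho(Q+\rho D)^{-1}E^\top(2\Pi-I)E & \alpha\rho(Q+\rho D)^{-1}\\
-\alpha E^\top\Pi E & (1-\alpha)I
\end{bmatrix}.
$$

Order the eigenvalues of $M$ so that $|\phi_1|\le\dots\le|\phi_{2n}|$. The *convergence factor* is $|\phi_{2n-1}|$. We work under the normalization used in [1].

*Assumption 1:* $D=\kappa Q$ for some $\kappa>0$.

The pencil $(E^\top(2\Pi-I)E,\,D)$ is symmetric and $D\succ0$. Hence $X=D^{-1}E^\top(2\Pi-I)E$ is diagonalizable, with real eigenvalues $\lambda_i$. An eigenvector $v$ has eigenvalue $2\|\Pi Ev\|^2/\|Ev\|^2-1$, and $X\mathbf 1=\mathbf 1$. So (1) gives

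$$
-1\le\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n=1 .
$$

Define

$$
\ell=\max\{\lambda_{n-1},0\},\qquad m=\max\{\ell,-\lambda_1\},
$$

$$
b=\frac1{1+\sqrt{1-\ell^2}},\qquad r=b\ell,\qquad R=bm+\sqrt{b^2m^2-r^2}.
$$

These constants satisfy

$$
r^2=2b-1,\qquad 0\le r<1,\qquad r\le R. \tag{2}
$$

**Theorem 1.** *Consider either formulation on a connected graph, let Assumption 1 hold, and put*

$$
\rho^\star=\frac1{\kappa\sqrt{1-\ell^2}},\qquad \alpha^\star=\frac4{2+R-r}.
$$

*For all $\alpha\in(0,\alpha^\star]$ and $\rho>0$,*

$$
|\phi_{2n-1}|\ \ge\ 1-\frac\alpha2(1-r),\qquad\text{with equality if and only if }\rho=\rho^\star. \tag{3}
$$

*Hence $(\alpha^\star,\rho^\star)$ is the unique minimizer of $|\phi_{2n-1}|$ over $(0,\alpha^\star]\times(0,\infty)$. The minimizer and the minimum are as follows.*

**C1:** *If $\lambda_{n-1}>0$ and $\lambda_{n-1}\ge|\lambda_1|$, then*

$$
\alpha^\star=2,\qquad \rho^\star=\frac1{\kappa\sqrt{1-\lambda_{n-1}^2}},\qquad |\phi_{2n-1}|=\frac{\lambda_{n-1}}{1+\sqrt{1-\lambda_{n-1}^2}}.
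$$

**C2:** *If $-\lambda_1\ge\lambda_{n-1}>0$, then $\rho^\star$ is as in C1, and*

$$
\alpha^\star=\frac4{2-(\lambda_1+\lambda_{n-1})b+\sqrt{\lambda_1^2b^2-2b+1}},\qquad |\phi_{2n-1}|=1-\frac{\alpha^\star}2(1-\lambda_{n-1}b).
$$

**C3:** *If $\lambda_{n-1}\le0$, then*

$$
\alpha^\star=\frac4{2-\lambda_1},\qquad \rho^\star=\frac1\kappa,\qquad |\phi_{2n-1}|=\frac{-\lambda_1}{2-\lambda_1}.
$$

*Proof:* Put $\beta=\rho\kappa/(1+\rho\kappa)$, so that $\beta=b$ exactly when $\rho=\rho^\star$. Put also $f(\mu)=1-\frac\alpha2(1-\mu)$.

*Step 1: the eigenvalues.* Assumption 1 gives $\rho(Q+\rho D)^{-1}=\beta D^{-1}$, and the definition of $X$ gives $E^\top\Pi E=\frac12D(I+X)$. In the coordinates $(x,D^{-1}y)$, the matrix $M$ therefore becomes

$$
\Big(1-\frac\alpha2\Big)I+\frac\alpha2\begin{bmatrix}I+2\beta X&2\beta I\\-I-X&-I\end{bmatrix}.
$$

Diagonalizing $X$ splits the last matrix into $2\times2$ blocks with trace $2\beta\lambda_i$ and determinant $2\beta-1$. So the eigenvalues of $M$ are the numbers $f(\mu)$, where $\mu$ runs over the roots of

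$$
p_i(\mu)=\mu^2-2\beta\lambda_i\mu+2\beta-1,\qquad i=1,\dots,n.
$$

The roots of $p_n$ are $1$ and $2\beta-1$. Set this root $1$ aside, call the other $2n-1$ roots *transient*, and let $\tau$ be the largest $|f(\mu)|$ among them. Since $f(1)=1$, we have $|\phi_{2n-1}|=\tau$ if $\tau\le1$, and $|\phi_{2n-1}|\ge1$ otherwise. As $f(r)<1$, it suffices to prove (3) with $\tau$ in place of $|\phi_{2n-1}|$.

*Step 2: the lower bound.* Either $\lambda_{n-1}=\ell$ or $r=0$, so $\lambda_{n-1}r=\ell r$. Using $b\ell r=r^2=2b-1$, we get

$$
p_{n-1}(r)=2(\beta-b)(1-\ell r),\qquad\text{where }1-\ell r>0.
$$

- If $\beta=b$, then $r$ is a root of $p_{n-1}$.
- If $\beta<b$, then $p_{n-1}(r)<0$, so $p_{n-1}$ has a real root greater than $r$.
- If $\beta>b$ and $\ell>0$, the two roots of $p_{n-1}$ have mean $\beta\ell>r$.
- If $\beta>b$ and $\ell=0$, the transient root $2\beta-1$ exceeds $2b-1=0=r$.

So some transient root has $\operatorname{Re}\mu\ge r$, strictly if $\beta\ne b$. Since $|f(\mu)|\ge f(\operatorname{Re}\mu)$, we obtain $\tau\ge f(r)$, strictly if $\beta\ne b$.

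*Step 3: the upper bound.* Let $\beta=b$. For $i<n$ we have $-m\le\lambda_i\le\ell$, and the roots of $p_i$ are

$$
b\lambda_i\pm\sqrt{b^2\lambda_i^2-r^2}.
$$

They have modulus $r$ if $|\lambda_i|\le\ell$, and they lie in $[-R,0]$ otherwise. The remaining transient root is $r^2\in[0,r]$. Since $R\ge r$, all transient roots lie in the closed disc with diameter $[-R,r]$.

The map $f$ sends this disc to a disc with rightmost point $f(r)$ and center

$$
f\Big(\frac{r-R}2\Big)=1-\frac\alpha{\alpha^\star}\ge0 .
$$

Every point of the image thus has modulus at most $f(r)$. Hence $\tau\le f(r)$, which proves (3).

The right side of (3) is strictly decreasing in $\alpha$, so $(\alpha^\star,\rho^\star)$ is the unique minimizer. The listed formulas follow by substitution:

- In C1, $m=\ell=\lambda_{n-1}$ and $R=r$.
- In C2, $\ell=\lambda_{n-1}$, $m=-\lambda_1$ and $r^2=2b-1$.
- In C3, $\ell=r=0$, $b=\frac12$ and $R=-\lambda_1$. ∎

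We add three remarks.

(i) Cases C1–C3 are exhaustive. They are those of [1, Theorem 1], with two corrections. First, the index $n-s$ printed in C1 is read with $s=1$. Second, [1] states C2 under $|\lambda_1|\ge\lambda_{n-1}>0$, which also admits $\lambda_1=\lambda_{n-1}>0$. This tie is covered by C1, and the formulas of C2 are false there. They give $\alpha=2/(1-r)>2$ and convergence factor $0$, although $M$ then has the eigenvalue $f(r^2)=-r\ne0$.

(ii) Since $m\le1$, we have $R\le b+\sqrt{b^2-2b+1}=1$, and so $\alpha^\star\ge4/3$. Thus (3) covers unrelaxed ADMM. For $\alpha=1$ the best step-size is $\rho^\star$, with factor $(1+r)/2$, as in [2, Corollary 1].

(iii) The graph was used only to obtain full column rank and (1). Let $Q\succ0$ be arbitrary, and let $E$ and $F$ be any matrices of full column rank that satisfy Assumption 1 and whose ranges meet in dimension $s$, with $1\le s<n$. Then $1$ is an $s$-fold eigenvalue of $X$. If we set aside $s$ roots equal to $1$, the same proof applies to $\lambda_{n-s}$ and $|\phi_{2n-s}|$. This gives [2, Theorem 4], with the tie again assigned to the first case.

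## IV. Examples

Both examples use edge variables, with $Q=I$ and $\kappa=1$.

*The tie in remark (i) occurs.* On a triangle, let each node give weight $0.9$ to its clockwise edge and $0.1$ to its other edge. Then $D=I$, and $E^\top\Pi E$ has diagonal entries $0.82$ and off-diagonal entries $0.09$. Hence $\lambda_1=\lambda_2=0.46>0$.

*The restriction $\alpha\le\alpha^\star$ cannot be dropped.* On the complete graph with four nodes and all weights $1/3$, we have $\lambda_1=\lambda_2=\lambda_3=-1/3$. Case C3 gives $\alpha^\star=12/7$ and factor $1/7$. Now put $t=3-2\sqrt2$ and choose $\rho$ so that $\beta=3t$. Since $6t-1=t^2$, the transient roots are $-t$ and $t^2$. The admissible choice $\alpha=4/(2+t-t^2)\approx1.867$ then gives the factor

$$
\frac{t+t^2}{2+t-t^2}\approx0.094<\frac17 .
$$

This agrees with the remark in [1] that C3 is not a global optimum.

## V. Conclusions and Future Work

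Under Assumption 1, the parameter rules of [1] follow from two facts about the roots of the quadratics $p_i$. No step-size brings the real parts of all transient roots below $r$, and $\rho^\star$ places all these roots in the disc with diameter $[-R,r]$. The first fact holds for every $\alpha$, but the second gives a matching bound only for $\alpha\le\alpha^\star$. Like [1], this note does not determine the optimum over all $\alpha\in(0,2]$ in cases C2 and C3.

## References

[1] E. Ghadimi, A. Teixeira, M. G. Rabbat, and M. Johansson, "The ADMM algorithm for distributed averaging: Convergence rates and optimal parameter selection," in *Asilomar Conference on Signals, Systems and Computers*, 2014.

[2] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg, and M. Johansson, "Optimal scaling of the ADMM algorithm for distributed quadratic programming," arXiv:1303.6680. Journal version: "The ADMM algorithm for distributed quadratic problems: Parameter selection and constraint preconditioning," *IEEE Transactions on Signal Processing*, 2016. Statement numbers refer to the arXiv version.

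[3] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[4] M. Fält and P. Giselsson, "Optimal convergence rates for generalized alternating projections," in *IEEE Conference on Decision and Control*, 2017. Statement numbers refer to arXiv:1703.10547.

[5] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numerische Mathematik*, vol. 3, 1961.

[6] A. Hadjidimos, "The optimal solution of the extrapolation problem of a first order scheme," *International Journal of Computer Mathematics*, vol. 13, 1983.
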